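# How Long Can the Local Steps of Local Training ADMM Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the step-sizes for which Local Training ADMM (LT-ADMM) converges on smooth, strongly convex problems. The existing guarantee for this algorithm needs a regular graph, a lower bound on the number $\tau$ of local steps, and a step-size $O(1/\tau)$. We prove linear convergence on every connected undirected graph, for every penalty and every $\tau$, provided that the step-size times the smoothness constant of the local subproblem is at most $1+\max\{1/3,(16\tau)^{-1/\tau}\}$. The admissible range thus grows with the amount of local training. We also construct periodic trajectories which show that the best bound valid for all graphs, penalties and costs is $2-(1+o(1))(\ln\tau)/\tau$. The best such bound that is independent of $\tau$ is exactly $4/3$.**

## I. Introduction

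When agents train a shared model over a peer-to-peer network, exchanging the model often costs more than computing a gradient. *Local training* addresses this by placing $\tau$ gradient steps between consecutive communications. Its benefit depends on the admissible step-size: if the step must shrink like $1/\tau$, a round of local training moves no farther than a single ordinary step.

We consider LT-ADMM, introduced by Ren, Bastianello, Johansson and Parisini [1]. It replaces the proximal update of the distributed ADMM [2] by $\tau$ warm-started gradient steps of size $\gamma$. For $N$ agents with $L$-smooth, $\mu$-strongly convex costs and penalty $\rho$, [1, Theorem 1] gives linear convergence on $d$-regular graphs if $\tau>2/(N\mu)$ and $\gamma$ is small. One of its requirements is $16\gamma^2\tau(\tau-1)(L^2+\rho^2d^2)<1$.

Later work treats general graphs for variants that freeze the penalty term during local training, with $\gamma=O(1/\tau^2)$ or smaller in [3] and sufficiently small $\gamma$ in [4]. The related methods of [5], [6] use $\gamma=O(1/\tau)$, a restriction discussed in [7]. Step-sizes of order $1/L$ are available for methods that communicate at random times [8], [9]. They are also available for primal-dual methods whose inner loop is long enough to meet an accuracy requirement [10]; see also [11]. For a single linearized step, $4/3$ is known to be the sharp constant of several primal-dual schemes [12], [13], [14]. These results leave open the step-size range of LT-ADMM with several local steps on non-quadratic costs.

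Our contributions, all for smooth and strongly convex costs, are the following.

- We prove that LT-ADMM converges linearly on any connected undirected graph, for any $\rho$ and $\tau$. The bound on the step-size involves only $L$, $\rho$, $\tau$ and the agent's own degree $d$. It is at least $4/(3(L+\rho d))$ and tends to $2/(L+\rho d)$.
- We determine the largest normalized step-size that is safe for all graphs, penalties and costs, up to an error $O(\ln\ln\tau/\tau)$. It is $2-(\ln\tau)/\tau$.
- We show that the logarithm comes from non-quadratic costs: our non-convergent examples use step-sizes at which every quadratic problem converges.

## II. Problem Formulation and Algorithm

### A. Problem formulation

The $N\ge2$ agents of a graph $\mathcal G$ seek $x^*=\arg\min_{x\in\mathbb R^n}\sum_if_i(x)$, where only agent $i$ knows $f_i$. We stack their states in $\mathbf X=\operatorname{col}\{x_i\}$ and set $\mathbf X^*=\mathbf 1_N\otimes x^*$.

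*Assumption 1:* Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

*Assumption 2:* $\mathcal G$ is undirected and connected.

We write $\mathcal N_i$ for the neighbors of agent $i$, $\mathcal L$ for the graph Laplacian, and $\lambda_2$ for its smallest positive eigenvalue.

### B. The algorithm

Fix $\rho>0$ and let $r_i=\rho|\mathcal N_i|$. From arbitrary $x_{i,0}$ and $z_{ij,0}$, round $k$ of LT-ADMM sets $\phi^0=x_{i,k}$ and computes

$$\phi^{t+1}=\phi^t-\gamma_i\Big(\nabla f_i(\phi^t)+r_i\phi^t-\sum_{j\in\mathcal N_i}z_{ij,k}\Big),\qquad 0\le t<\tau_i, \tag{1a}$$

$$x_{i,k+1}=\phi^{\tau_i},\qquad z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho x_{j,k+1}. \tag{1b}$$

This is Algorithm 1 of [1], except that each agent may choose its own $\gamma_i$ and $\tau_i$.

## III. Convergence Analysis

Define
$$\theta_\tau=\max\{1/3,\ (16\tau)^{-1/\tau}\}.$$
Thus $\theta_\tau=1/3$ for $\tau\le3$, and $\theta_\tau^\tau=1/(16\tau)$ for $\tau\ge4$.

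**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho>0$ and the integers $\tau_i\ge1$ be arbitrary. Suppose that*
$$0<\gamma_i(L+r_i)\le1+\theta_{\tau_i}\qquad\text{for all } i. \tag{2}$$
*Then for every initialization there is $C<\infty$ such that*
$$\|\mathbf X_k-\mathbf X^*\|^2\le C\Big(1-\frac{\mu\rho\lambda_2}{28\Gamma^2}\Big)^k,\qquad \Gamma=\max_i\frac{L+r_i}{1-\vartheta_i^{\tau_i}},$$
*where $\vartheta_i=\max\{|1-\gamma_i(\mu+r_i)|,|1-\gamma_i(L+r_i)|\}<1$.*

Call $c$ *safe for $\tau$* if LT-ADMM with all $\tau_i=\tau$ converges to $\mathbf X^*$ whenever $0<\gamma_i(L+r_i)\le c$ for all $i$. This is required for every dimension, penalty and initialization, and for all costs and graphs satisfying Assumptions 1 and 2. Let $c_\tau$ be the supremum of the safe values.

**Theorem 2.** *We have $\min_\tau c_\tau=c_1=4/3$. Moreover, as $\tau\to\infty$,*
$$2-\frac{\ln(16\tau)}{\tau}\ \le\ c_\tau\ \le\ 2-\frac{\ln\tau-3\ln\ln\tau}{\tau}+O\Big(\frac1\tau\Big).$$
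*The upper bounds hold already on rings, with $n=2$ and a common step-size.*

*Remark 1:* For $\tau=5,10,50,100$, the bound in (2) exceeds $1.41$, $1.60$, $1.87$, $1.92$, respectively. The contraction factor in Theorem 1 has not been optimized. Our sharpness claims concern the step-size only.

We prove Theorem 1 in this section and Theorem 2 in Section IV. The Lyapunov function is built from function values and successive differences, a device familiar from nonconvex ADMM and also used in [11]. The main ingredient is an inequality for gradient descent, Lemma 1.

### A. A compact form of LT-ADMM

Let $\mathbf B=\frac\rho2\mathcal L\otimes\mathbf I_n$ and $\|\mathbf X\|_{\mathbf B}^2=\langle\mathbf X,\mathbf{BX}\rangle$. Then $0\preceq\mathbf B\preceq\operatorname{diag}\{r_i\mathbf I_n\}$. Define
$$\boldsymbol\Delta_k=\mathbf X_{k+1}-\mathbf X_k,\qquad v_{i,k}=r_ix_{i,k}-\sum_{j\in\mathcal N_i}z_{ij,k},\qquad \mathbf v_k=\operatorname{col}\{v_{i,k}\}.$$
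Update (1a) is gradient descent on
$$G_{i,k}(u)=f_i(u)+\tfrac{r_i}2\|u-x_{i,k}\|^2+\langle v_{i,k},u\rangle .$$
For $k\ge1$, (1b) gives $z_{ij,k}+z_{ji,k}=\rho(x_{i,k}+x_{j,k})$, and hence $z_{ij,k+1}-z_{ij,k}=\rho x_{j,k+1}-\frac\rho2(x_{i,k}+x_{j,k})$. Consequently
$$\sum_iv_{i,k}=0,\qquad \mathbf v_{k+1}-\mathbf v_k=\mathbf B(\mathbf X_{k+1}+\boldsymbol\Delta_k),\qquad k\ge1. \tag{3}$$

### B. One round of local training

**Lemma 1.** *Let $G$ be $m$-strongly convex and $\ell$-smooth, with $m>0$ and $0<\gamma\ell\le1+\theta_\tau$. Let $x^+$ result from $\tau$ gradient steps of size $\gamma$ on $G$, started at $x$. Put $q=(1-\gamma m)^\tau$ and $\kappa=mq/(1-q)$. Let*
$$f=G-\tfrac m2\|\cdot\|^2,\qquad D(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle .$$
*Let $\iota=1$ if $\tau=1$ and $\iota=0$ otherwise. For any $y$, write $\Delta=x^+-x$, $\Delta'=y-x^+$ and $h=\Delta'-\Delta$. Then*
$$\begin{aligned}&G(x)-2G(x^+)+G(y)+\iota\,[D(x^+,x)-D(y,x^+)]\\&\qquad\ge\tfrac m2(\|\Delta\|^2+\|\Delta'\|^2)-\tfrac m8\|h\|^2+\tfrac\kappa2(\|\Delta\|^2-\|\Delta'\|^2).\end{aligned} \tag{4}$$

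*Proof.* By scaling and translation, assume that $\gamma=1$ and that $G$ has its minimum at $0$, with $G(0)=0$. Put
$$\theta=\theta_\tau,\qquad\omega=1-m\in[-\theta,1),\qquad\beta=\theta+\omega .$$
Then $q=\omega^\tau\ge-1/3$, and $f$ is convex and $\beta$-smooth with minimum $f(0)=0$.

Let $u_0=x,\dots,u_\tau=x^+$ be the iterates, and write $p_t=\nabla G(u_t)$ and $g_t=\nabla f(u_t)$. Then
$$u_{t+1}=u_t-p_t=\omega u_t-g_t,\qquad g_{t+1}-g_t=p_{t+1}-\omega p_t .$$
The map $S=\mathrm{id}-\nabla G$ is $\max\{\omega,\theta\}$-Lipschitz. Define
$$M=m+\kappa=\frac m{1-q},\qquad K=\kappa+\frac m4=\frac{M(1+3q)}4\ge0,$$
$$\varepsilon_t=u_t-\omega^tx,\qquad\varepsilon=\varepsilon_\tau,\qquad\eta=p_\tau+\kappa\Delta .$$
Let $\Xi$ be the left side of (4) minus the right side, omitting the term with $\iota$. Expanding the squares gives two expressions:
$$\Xi=D(x,x^+)+D(y,x^+)+\langle\eta,h\rangle+\tfrac K2\|h\|^2, \tag{5}$$
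$$\Xi=f(x)-2f(x^+)+f(y)+M\langle\varepsilon,h\rangle+\tfrac K2\|h\|^2. \tag{6}$$

If $\beta=0$, then $f=0$ and $\varepsilon=0$, so (6) proves the lemma. Assume $\beta>0$. Every convex $\beta$-smooth function satisfies [15, Theorem 2.1.5]
$$D(a,b)\ge\frac1{2\beta}\|\nabla f(a)-\nabla f(b)\|^2. \tag{7}$$
In particular $\|\nabla f\|^2\le2\beta f$, so $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz. Convexity also gives $f(su)\le sf(u)$ for $s\in[0,1]$.

If $\tau=1$, then $\eta=g_1-g_0$ and $K=3\beta/4$. By (5) and (7), the difference of the two sides of (4) is at least $\|\eta\|^2/\beta+\langle\eta,h\rangle+\frac{3\beta}8\|h\|^2\ge0$.

From now on $\tau\ge2$, so $\theta^\tau\le1/9$, and we must show $\Xi\ge0$. Since $(1-2/j)^j\ge1/16$ for $j\ge4$, we have
$$\theta\le1-2/\tau\qquad\text{for }\tau\ge4. \tag{8}$$
We distinguish three cases. Symbols introduced within a case are local to it.

**Case 1: $\omega\ge0$ and $q\le1/8$.** Let $\lambda=\max\{\omega,\theta^2\}$. Add (7) for the pairs $(u_t,u_{t+1})$ and $(0,u_{t+1})$, with weights $\omega$ and $1-\omega$. This gives
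$$f(u_{t+1})\le\omega f(u_t)-\frac{\|g_{t+1}+\theta g_t\|^2+(\omega-\theta^2)\|g_t\|^2}{2\beta}\le\lambda f(u_t).$$
Next, $\varepsilon_{t+1}=\omega\varepsilon_t-g_t$, and convexity gives $\langle g_t,\varepsilon_t\rangle\ge f(u_t)-\omega^tf(x)$. Therefore
$$\|\varepsilon_{t+1}\|^2\le\omega^2\|\varepsilon_t\|^2+2\omega^{t+1}f(x)+2\theta f(u_t)\le\omega\lambda\|\varepsilon_t\|^2+2\beta\lambda^tf(x).$$
Since $\varepsilon_0=0$ and $\sum_{t<\tau}\omega^t=1/M$, we obtain $M\|\varepsilon\|^2\le2\beta\lambda^{\tau-1}f(x)$. Dropping $f(y)$ in (6) and minimizing over $h$ yields
$$\Xi\ge\Big(1-2\lambda^\tau-\frac{4\beta\lambda^{\tau-1}}{1+3q}\Big)f(x).$$
The bracket is positive in each of the possible situations:

- If $\omega\ge\theta$, it is at least $1-2q-8q/(1+3q)\ge1-\frac14-\frac8{11}$.
- If $\omega<\theta$ and $\tau\ge3$, it is at least $1-10\theta^\tau\ge1-\frac{10}{27}$.
- If $\omega<\theta$ and $\tau=2$, it is at least $\frac79-\frac49\cdot\frac{1+3\omega}{1+3\omega^2}\ge\frac79-\frac49\cdot\frac32$.

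**Case 2: $\omega\ge0$ and $q>1/8$.** Here $\omega>\theta$. We track sums of two consecutive gradients. Relations between iterates two steps apart are also central to the analysis of long gradient steps in [16]. Define
$$a_t=\frac{\|p_t\|^2}{\omega^{2t}},\qquad b_t=\frac{\|p_t+p_{t+1}\|^2}{(1+\omega)^2\omega^{2t}},\qquad\Sigma_j=\sum_{t<j}\omega^t,\qquad W_j=\omega^j\Sigma_j,$$
$$\Psi_j=2\big(G(u_0)-G(u_j)\big)-\|u_j-u_0\|^2/\Sigma_j .$$
With $\kappa_j=\omega^j/\Sigma_j$ and $\eta_j=p_j+\kappa_j(u_j-u_0)$, we have
$$\Psi_j-W_ja_j=2D(u_0,u_j)-\|\eta_j\|^2/\kappa_j. \tag{9}$$
By (5), it suffices to show $2D(x,x^+)\ge\|\eta\|^2/K$. Since $K\ge\kappa=\kappa_\tau$, this holds whenever $\Psi_\tau\ge W_\tau a_\tau$.

*One-step estimates.* The map $S$ is $\omega$-Lipschitz, so $a_t$ and $b_t$ are nonincreasing. We claim that
$$a_{t+1}\le\lambda a_t+(1-\lambda)b_t\qquad\text{for }\lambda\in[\theta^2/\omega^2,1], \tag{10}$$
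$$2\big(G(u_t)-G(u_{t+1})\big)\ge(1+\omega)\omega^{2t}[(1-\chi)b_t+\chi a_{t+1}]\qquad\text{for }\chi\in[0,\tfrac{1-\theta}2]. \tag{11}$$

Let $e_t=\|p_{t+1}-\omega p_t\|^2/\omega^{2t+2}$. Then
$$\bar a_t:=\frac{a_t+\omega a_{t+1}}{1+\omega}=b_t+\frac{\omega e_t}{(1+\omega)^2}.$$
Adding (7) for $(u_t,u_{t+1})$ and $(u_{t+1},u_t)$ gives $\langle p_{t+1}-\omega p_t,p_{t+1}+\theta p_t\rangle\le0$. Equivalently, $\beta(a_t-a_{t+1})\ge(\omega-\theta)e_t$. Hence
$$(1+\omega)[\lambda a_t+(1-\lambda)b_t-a_{t+1}]\ge\Big[\frac{(1+\lambda\omega)(\omega-\theta)}\beta-\frac{(1-\lambda)\omega}{1+\omega}\Big]e_t .$$
The last bracket increases with $\lambda$. It is nonnegative at $\lambda=\theta^2/\omega^2$ because $(\omega+\theta^2)(\omega+1)\ge\beta^2$. This proves (10).

Inequality (7) for $(u_t,u_{t+1})$ also reads
$$2\beta\big(G(u_t)-G(u_{t+1})\big)\ge\theta\|p_t+p_{t+1}\|^2+(1-\theta)(\|p_{t+1}\|^2+\omega\|p_t\|^2).$$
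The right side equals $\beta(1+\omega)\omega^{2t}[(1-\chi_0)b_t+\chi_0\bar a_t]$, where $\chi_0=(1-\theta)\omega/\beta\ge(1-\theta)/2$. Since $\bar a_t\ge\max\{b_t,a_{t+1}\}$, (11) follows.

*Adding one step.* By Cauchy–Schwarz,
$$\frac{\|u_{j+1}-u_0\|^2}{\Sigma_{j+1}}\le\frac{\|u_j-u_0\|^2}{\Sigma_j}+\omega^ja_j,\qquad\frac{\|u_{j+2}-u_0\|^2}{\Sigma_{j+2}}\le\frac{\|u_j-u_0\|^2}{\Sigma_j}+(1+\omega)\omega^jb_j. \tag{12}$$
Suppose that $j\ge2$ and $\Psi_j\ge W_ja_j$. Then (12) and (11) with $\chi=0$ give
$$\Psi_{j+1}\ge\omega^{j+1}\Sigma_{j-1}a_j+(1+\omega)\omega^{2j}b_j.$$
The two coefficients sum to $W_{j+1}$. So (10) yields
$$\Psi_j\ge W_ja_j\ \text{ and }\ \frac{\Sigma_{j-1}}{\Sigma_{j+1}}\ge\frac{\theta^2}{\omega^2}\quad\Longrightarrow\quad\Psi_{j+1}\ge W_{j+1}a_{j+1}. \tag{13}$$

*The values $\tau=2,3$.* Here $\theta=1/3<\omega$. With $d_t=g_{t+1}-g_t$,
$$D(u_0,u_2)=D(u_0,u_1)+D(u_1,u_2)+\big(\langle d_0,d_1\rangle-\langle d_1,p_1\rangle\big)/\omega,$$
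and $-\langle d_1,p_1\rangle\ge\|d_1\|^2/\beta$ by (7). Put $\sigma=d_0+d_1$ and $d=d_1/\omega$. Applying (7) again and completing a square,
$$2\beta D(u_0,u_2)\ge\|\sigma\|^2+\tfrac23\langle\sigma,d\rangle+\tfrac{4\omega}3\|d\|^2\ge\frac{12\omega-1}{12\omega+3}\|\sigma+d\|^2 .$$
Since $\eta_2=\omega(\sigma+d)/(1+\omega)$, this says
$$2D(u_0,u_2)\ge\Big(1+\frac{4\omega-2}{(3\omega+1)(4\omega+1)}\Big)\frac{\|\eta_2\|^2}{\kappa_2}.$$
If $\omega\ge1/2$, (9) gives $\Psi_2\ge W_2a_2$. If $\tau=2$ and $\omega<1/2$, the bracket is at least $6/7$, whereas $\kappa/K=4\omega^2/(1+3\omega^2)\le4/7$. This settles $\tau=2$.

If $\tau=3$, then $q>1/8$ forces $\omega>1/2$. Thus $\Sigma_3\le9\omega^2$, and (13) applies with $j=2$.

*The values $\tau\ge4$.* Let $T$ be the largest even integer not exceeding $\tau$. Put $\alpha=\theta/\omega$ and $\lambda=\alpha^2$. Then $\alpha^\tau<1/(2\tau)$, and
$$\lambda\le1-2/T,\qquad\alpha^{T-2}\le2/\tau,\qquad\theta^{T-2}\le1/\tau. \tag{14}$$
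Indeed, failure of the first bound would give $\alpha^\tau>(1-2/T)^{(T+1)/2}>1/8$. The other two are immediate for $\tau=4$. For $\tau\ge5$ they follow from $T-2\ge\tau-3$, $(2\tau)^{3/\tau}\le10^{3/5}<4$ and $(16\tau)^{3/\tau}\le80^{3/5}<16$.

Set $\Lambda_j=W_T\lambda^{T-j}$. By (14), the inequality $\lambda^{T-1-j}\le j/T$ holds at $j=2$ and at $j=T-2$. By convexity it holds between them. As $\Sigma_j/\Sigma_T\ge j/T$, we get
$$\omega^2W_j\ge\tfrac jTW_T\ge\Lambda_{j+1}\ge\Lambda_j,\qquad2\le j\le T-2. \tag{15}$$
We now show by induction that
$$\Psi_j\ge(W_j-\Lambda_j)b_{j-1}+\Lambda_ja_j,\qquad j=2,4,\dots,T. \tag{16}$$

For $j=2$, add (11) for $t=0$ with $\chi=0$ and for $t=1$ with $\chi=\Lambda_2/W_2$. The latter choice is allowed because (14) and (8) give
$$\Lambda_2/W_2\le\tfrac T2(\alpha\theta)^{T-2}\le1/\tau\le(1-\theta)/2.$$

Assume (16) for some even $j\le T-2$. By (15), we may replace $b_{j-1}$ there by $b_j$. Inequality (10) gives $\Lambda_ta_t\ge\Lambda_{t+1}a_{t+1}-(\Lambda_{t+1}-\Lambda_t)b_t$, which we use for $t=j$ and $t=j+1$. Together with (11) and (12), this yields
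$$\begin{aligned}\Psi_{j+2}&\ge\Psi_j+(1+\omega)\big[(\omega^{2j}-\omega^j)b_j+\omega^{2j+2}b_{j+1}\big]\\&\ge(\omega^2W_j-\Lambda_{j+1})b_j+\big[(1+\omega)\omega^{2j+2}+\Lambda_{j+1}-\Lambda_{j+2}\big]b_{j+1}+\Lambda_{j+2}a_{j+2}.\end{aligned}$$
By (15), we may replace $b_j$ by $b_{j+1}$. Since $\omega^2W_j+(1+\omega)\omega^{2j+2}=W_{j+2}$, the induction is complete.

At $j=T$, (16) reads $\Psi_T\ge W_Ta_T$, which settles even $\tau$. If $\tau=T+1$, apply (13), using $\Sigma_{T-1}/\Sigma_{T+1}\ge(T-1)/(T+1)\ge\lambda$.

**Case 3: $\omega=-\nu<0$.** Now $m=1+\nu$, $\beta=\theta-\nu<1$ and $-1/27\le q\le1/9$. The odd iterates overshoot the minimizer, and we control them through $f(y)$. Let
$$A^2=f(x)+f(y),\qquad h'=h+2\varepsilon=y+(1-2q)x,\qquad s_t=\frac{\nu^t}{1-2q}.$$
We have $\nu\le\theta\le1-2\theta^\tau\le1-2q$, where (8) is used for $\tau\ge4$. Hence, for odd $t$, we have $s_t\le1$ and $\omega^tx=s_t(y-h')$. It follows that
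$$\|\nabla f(\omega^tx)\|\le\begin{cases}\sqrt{2\beta\nu^tf(x)},&t\text{ even},\\ \sqrt{2\beta s_tf(y)}+\beta s_t\|h'\|,&t\text{ odd}.\end{cases}$$
Moreover, $\varepsilon_{t+1}=S(u_t)-S(\omega^tx)-\nabla f(\omega^tx)$, and $S$ is $\theta$-Lipschitz. Therefore
$$\|\varepsilon\|\le\sum_{t<\tau}\theta^{\tau-1-t}\|\nabla f(\omega^tx)\|\le\alpha A+\alpha'\|h'\|, \tag{17}$$
where $\alpha'=\beta\sum_{t<\tau,\ t\text{ odd}}\theta^{\tau-1-t}s_t$ and
$$\alpha^2=2\beta\big(\tfrac19+s_1\big)\quad(\tau=2),\qquad\alpha^2=\frac{2\beta\tau^2\max\{\theta^2,\nu\}^{\tau-1}}{1-2\max\{q,0\}}\quad(\tau\ge3).$$

The terms $\beta\theta^{\tau-1-t}\nu^t$ decrease in $t$ and sum to $\theta^\tau-|q|$. Thus
$$\alpha'\le\frac{\theta^\tau-|q|}{2(1-2q)}\le\frac{\theta^\tau}2 .$$
For $\tau\ge3$ we have $\tau\theta^{\tau-1}\le1/2$ and $(\theta-\nu)\nu^{\tau-1}\le\theta^\tau/(2\tau)$. So the numerator of $\alpha^2$ is at most $\tau\theta^\tau$. We deduce
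$$m\alpha^2\le\tfrac4{25},\qquad\sqrt{|q|}+\alpha\sqrt{\beta/2}\le\tfrac13 \tag{18}$$
from the following bounds:

- For $\tau=2$: $m\le\frac43$ and $s_1\le\frac97\nu$, so $\alpha^2\le\frac{18}7(\frac13-\nu)(\frac7{81}+\nu)\le\frac{18}7(\frac{17}{81})^2<0.12$. Also $\sqrt q+\alpha\sqrt{\beta/2}\le\nu+\beta=\frac13$.
- For $\tau=3$: $m\le\frac43$, $\alpha^2\le\frac19$, $\beta\le\frac13$ and $|q|\le\frac1{27}$.
- For $\tau\ge4$: $m\le2$, $\alpha^2\le\frac2{31}$, $\beta\le1$ and $|q|\le\frac1{64}$.

For even $\tau$, write $x^+=qx+\varepsilon$ and note that $\alpha'\le1/18$. For odd $\tau$, write $x^+=s_\tau y+(\varepsilon-s_\tau h')$ and note that $s_\tau\le|q|$ and $\alpha'+s_\tau\le1/18$. Put $H=\sqrt m\|h'\|$ and $Z=\sqrt m\|\varepsilon\|$. In both cases, (17), (18) and the Lipschitz bound on $\sqrt f$ give
$$\sqrt{f(x^+)}\le\frac A3+\frac H{25},\qquad Z\le\frac{2A}5+\frac H{18}.$$
Substituting $h=h'-2\varepsilon$ in (6),
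$$\Xi=A^2-2f(x^+)-\tfrac32Z^2+(M-2K)\langle\varepsilon,h'\rangle+\tfrac K2\|h'\|^2 .$$
The range of $q$ gives $0\le M-2K\le\frac{15}{28}m$ and $K\ge\frac3{14}m$. Inserting all these bounds,
$$\Xi\ge\tfrac12A^2-0.34\,AH+\tfrac1{15}H^2\ge0.\qquad\square$$

### C. A Lyapunov function

We apply Lemma 1 to $G_{i,k}$ with $m=\mu+r_i$ and $\ell=L+r_i$. The resulting $\kappa_i$, $\iota_i$ and $D_i$ do not depend on $k$. Define
$$E_k=\sum_i\Big[G_{i,k}(x_{i,k})-G_{i,k}(x_{i,k+1})+\iota_iD_i(x_{i,k+1},x_{i,k})-\tfrac{\kappa_i}2\|\Delta_{i,k}\|^2\Big],$$
$$V_k=E_k+\tfrac12\|\mathbf X_{k+1}\|_{\mathbf B}^2-\tfrac14\|\boldsymbol\Delta_k\|_{\mathbf B}^2 .$$
Taking $y=x^+$ in (4) gives $E_k\ge\frac38\sum_i(\mu+r_i)\|\Delta_{i,k}\|^2$. Hence
$$V_k\ge\tfrac{3\mu}8\|\boldsymbol\Delta_k\|^2. \tag{19}$$

Next take $y=x_{i,k+2}$ in (4). The function $G_{i,k+1}-G_{i,k}$ is affine with gradient $v_{i,k+1}-v_{i,k}-r_i\Delta_{i,k}$. Therefore
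$$E_k-E_{k+1}\ge\tfrac\mu4\big(\|\boldsymbol\Delta_k\|^2+\|\boldsymbol\Delta_{k+1}\|^2\big)+\tfrac38\|\boldsymbol\Delta_{k+1}-\boldsymbol\Delta_k\|_{\mathbf B}^2+\langle\mathbf v_{k+1}-\mathbf v_k,\boldsymbol\Delta_{k+1}\rangle .$$
For $k\ge1$, (3) shows that the last two terms add up to
$$\tfrac18\|\boldsymbol\Delta_k+\boldsymbol\Delta_{k+1}\|_{\mathbf B}^2+\tfrac14\big(\|\boldsymbol\Delta_k\|_{\mathbf B}^2-\|\boldsymbol\Delta_{k+1}\|_{\mathbf B}^2\big)+\tfrac12\big(\|\mathbf X_{k+2}\|_{\mathbf B}^2-\|\mathbf X_{k+1}\|_{\mathbf B}^2\big).$$
We conclude that
$$V_k-V_{k+1}\ge\tfrac\mu4\big(\|\boldsymbol\Delta_k\|^2+\|\boldsymbol\Delta_{k+1}\|^2\big),\qquad k\ge1. \tag{20}$$

### D. Main convergence result

It remains to bound $V_k$ from above. Let $\nabla F(\mathbf X)=\operatorname{col}\{\nabla f_i(x_i)\}$ and
$$\mathbf P_k=\nabla F(\mathbf X_k)+\mathbf v_k=\operatorname{col}\{\nabla G_{i,k}(x_{i,k})\}.$$
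If $\hat x$ minimizes $G_{i,k}$, contraction of gradient descent gives $\|\Delta_{i,k}\|\ge(1-\vartheta_i^{\tau_i})\|x_{i,k}-\hat x\|$. Hence $\|\mathbf P_k\|\le\Gamma\|\boldsymbol\Delta_k\|$.

In the notation of Lemma 1,
$$G(x)-G(x^+)+D(x^+,x)=-\langle\nabla G(x),\Delta\rangle-\tfrac m2\|\Delta\|^2,$$
with $D\ge0$ and $m+\kappa>0$. Thus $E_k\le\Gamma\|\boldsymbol\Delta_k\|^2$.

By (3), for $k\ge1$,
$$\mathbf{BX}_{k+1}=\mathbf P_{k+1}-\mathbf P_k-\nabla F(\mathbf X_{k+1})+\nabla F(\mathbf X_k)-\mathbf B\boldsymbol\Delta_k,$$
so $\|\mathbf{BX}_{k+1}\|\le\Gamma(2\|\boldsymbol\Delta_k\|+\|\boldsymbol\Delta_{k+1}\|)$. Using $\|\mathbf X\|_{\mathbf B}^2\le2\|\mathbf{BX}\|^2/(\rho\lambda_2)$ and $\rho\lambda_2\le2\Gamma$, we find
$$V_k\le\frac{7\Gamma^2}{\rho\lambda_2}\big(\|\boldsymbol\Delta_k\|^2+\|\boldsymbol\Delta_{k+1}\|^2\big).$$
With (20), this gives $V_{k+1}\le\big(1-\frac{\mu\rho\lambda_2}{28\Gamma^2}\big)V_k$ for $k\ge1$.

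By (19), the increments $\boldsymbol\Delta_k$ decay geometrically, so $\mathbf X_k$ converges at the stated rate. The limit is a consensus because $\mathbf{BX}_k\to0$. Finally, $\mathbf P_k\to0$ and $\sum_iv_{i,k}=0$ imply $\sum_i\nabla f_i(x_{i,k})\to0$. The limit is therefore $\mathbf X^*$, which proves Theorem 1. $\square$

## IV. Sharpness of the Step-Size Bound

Theorem 1 gives $c_\tau\ge1+\theta_\tau\ge\max\{4/3,\ 2-\ln(16\tau)/\tau\}$. For the upper bounds we construct rotating trajectories. Cycles through roots of unity were used for a similar purpose, for the heavy-ball method, in [17]. In the constructions, $\gamma_i=1$ and $\mathbb R^2$ is identified with $\mathbb C$.

### A. Rotating trajectories on a ring

**Lemma 2.** *Consider a ring of $N\ge3$ agents, and let $r=2\rho$. For an integer $l$, put $\varpi=e^{2\pi\mathrm il/N}$ and $b=r\sin^2(\pi l/N)$. Let $\zeta=e^{\mathrm i\varphi}\ne1$ and $\xi=\frac32-\frac{\mathrm i}2\cot\frac\varphi2$. Suppose that $f(\zeta u)=f(u)$ for all $u$, and that $\tau$ unit gradient steps on*
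$$u\mapsto f(u)+\tfrac r2|u|^2-\langle(r-b\xi)x,u\rangle$$
*take $x$ to $\zeta x$. Then $x_{j,k}=\varpi^j\zeta^kx$ is a trajectory of LT-ADMM for the costs $f_j(u)=f(\varpi^{-j}u)$.*

*Proof.* For neighbors $j,j'$, set
$$z_{jj',k}=\frac\rho2(x_{j,k}+x_{j',k})-\frac\rho2\,\frac\zeta{\zeta-1}\,(x_{j,k}-x_{j',k}).$$
Substitution verifies the update of $z$ in (1b). Since $\mathbf{BX}_k=b\mathbf X_k$ and $\xi=1+\zeta/(\zeta-1)$, we have $\sum_{j'}z_{jj',k}=(r-b\xi)x_{j,k}$. Hence (1a) is the iteration in the hypothesis, rotated by $\varpi^j\zeta^k$. $\square$

For $\tau=1$, take $N=4$, $l=2$, $\zeta=-1$, $x=1$ and $f(u)=L|u|^2/2$. The hypothesis becomes $L+3r/2=2$. As $r$ ranges over $(0,4/3)$, the normalized step-size $L+r$ takes every value in $(4/3,2)$. Thus $c_1=4/3$.

### B. A non-quadratic cycle

The idea is to place a thin ridge of curvature through each successive minimizer of the local problem. The local iterates cross it repeatedly, and the crossings push them away from the global solution.

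All asymptotics below are for $\tau\to\infty$, uniformly in the parameter $w$. Put
$$s=\frac{\ln^3\tau}\tau,\qquad\nu=s^{1/\tau},\qquad m=1+\nu,\qquad q=(-\nu)^\tau,$$
$$J=\Big\lceil\frac\tau{\ln^{3/2}\tau}\Big\rceil,\qquad\varphi=\frac{2\pi}J,\qquad\zeta=e^{\mathrm i\varphi},\qquad\sigma=\frac{s\varphi}{10},\qquad w\in\Big[\frac\sigma\tau,\frac{2\sigma}\tau\Big].$$
Let $\Omega=w/(1-\nu)$. Since $1-\nu\sim(\ln\tau)/\tau$,
$$\Omega=o(s\varphi),\qquad\varphi^2=o(\Omega),\qquad w/\varphi=o(\Omega). \tag{21}$$

*The ridges.* Fix a smooth, even, convex function $h_0$ with $h_0(t)=|t|$ for $|t|\ge1$. Fix a smooth cutoff $\chi:\mathbb C\to[0,1]$ equal to $1$ on $|u|\le1/8$ and to $0$ on $|u|\ge1/4$. With $\hat e=(1-(-1)^\tau\mathrm i)/\sqrt2$, define
$$\psi(u)=w\sigma\,\chi(u/\varphi)\,h_0(\langle\hat e,u\rangle/\sigma),\qquad\tilde f(u)=\sum_{j=0}^{J-1}\psi(\zeta^{-j}u-1).$$
The summands have disjoint supports, and $\tilde f(\zeta u)=\tilde f(u)$. Differentiation gives $\nabla\psi=O(w)$ and $\nabla^2\psi=(w/\sigma)\chi h_0''\,\hat e\hat e^T+O(w/\varphi)$. Therefore
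$$\nabla\tilde f=O(w),\qquad-O(w/\varphi)\,\mathbf I\preceq\nabla^2\tilde f\preceq O(1/\tau)\,\mathbf I. \tag{22}$$

*The local trajectory.* The map $S(u)=u-\nabla\tilde f(u)-m(u-1)$ has Lipschitz constant at most $\nu+O(1/\tau)<1$. So there is a unique $x$ with $S^\tau(x)=\zeta x$, and it depends continuously on $w$.

Let $\delta_t=S^t(x)-1$ and $g_t=\nabla\tilde f(1+\delta_t)$. Then
$$\delta_t=(-\nu)^t\delta_0+\varepsilon_t,\qquad\varepsilon_t=-\sum_{j<t}(-\nu)^{t-1-j}g_j=O(\Omega).$$
With $\varepsilon=\varepsilon_\tau$, the equation $S^\tau(x)=\zeta x$ becomes
$$x=\frac{1-q+\varepsilon}{\zeta-q}. \tag{23}$$
In particular, $\delta_0=-\mathrm i\varphi(1+o(1))$.

Consider an index $t<\tau$ with $\nu^t\le1/10$. For large $\tau$, (21) and $\nu^t\ge s$ give
$$|\delta_t|<\varphi/8,\qquad(-1)^{\tau+t}\langle\hat e,\delta_t\rangle\ge\nu^t\varphi/2-o(s\varphi)\ge\sigma .$$
Thus $g_t=(-1)^{\tau+t}w\hat e$, and this index contributes exactly $\nu^{\tau-1-t}w\hat e$ to $\varepsilon$. The remaining indices have $\nu^{\tau-1-t}<10s/\nu$, so their geometric weights sum to $O(s/(1-\nu))$. It follows that
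$$\varepsilon=\Omega(\hat e+o(1)). \tag{24}$$

*The penalty and the cost.* Define real numbers $r$ and $b$ by $(r-b\xi)x=m$. Equations (21), (23) and (24) give
$$\operatorname{Im}(1/x)=\varphi(1+o(1)),\qquad\operatorname{Re}(1/x)=1-\Omega\big(2^{-1/2}+o(1)\big).$$
Hence
$$b=2m\tan(\varphi/2)\operatorname{Im}(1/x)\sim m\varphi^2,\qquad m-r=m\big(1-\operatorname{Re}(1/x)\big)-\tfrac32b\sim\frac{m\Omega}{\sqrt2}.$$
In particular, $0<b<r$ for large $\tau$.

Set $f=\tilde f+\frac{m-r}2|\cdot|^2$. By (21) and (22), $f$ is strongly convex and $L$-smooth with $L=m-r+O(1/\tau)$. For this $f$, the gradient step in Lemma 2 is exactly $S$.

*The ring.* The ratio $b/r$ is continuous in $w$, and it determines
$$\arg(r-b\xi)=\arg(\zeta-q)-\arg(1-q+\varepsilon).$$
By (24), $\arg(1-q+\varepsilon)=\Omega(\operatorname{Im}\hat e+o(1))$. This takes different values at the two endpoints of the range of $w$, so $b/r$ is not constant. The numbers $\sin^2(\pi l/N)$ with $N\ge3$ are dense in $[0,1]$. Hence $b/r$ equals one of them for some $w$.

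For this $w$ and $\rho=r/2$, Lemma 2 yields a nonconstant trajectory of period $J$, with costs satisfying Assumption 1. Therefore
$$c_\tau\le L+r=1+\nu+O(1/\tau)=2-\frac{\ln\tau-3\ln\ln\tau}\tau+O(1/\tau).$$
This proves Theorem 2. $\square$

### C. Comparison with quadratic costs

For quadratic costs, a fixed number of inner steps acts as a fixed preconditioner, as in [18]. Let $Q\succeq m\mathbf I$ be the Hessian of a quadratic $G$, and suppose that $\gamma\ell\le1+3^{-1/\tau}$. Set $U=(\mathbf I-\gamma Q)^\tau$ and $\boldsymbol\kappa=QU(\mathbf I-U)^{-1}$. Then $\boldsymbol\kappa\succeq-Q/4$ and $\nabla G(x^+)=-\boldsymbol\kappa\Delta$, so
$$2\big[G(x)-2G(x^+)+G(y)\big]=\langle\Delta,(Q+\boldsymbol\kappa)\Delta\rangle+\langle\Delta',(Q-\boldsymbol\kappa)\Delta'\rangle+\langle h,\boldsymbol\kappa h\rangle .$$
Thus (4) holds with $\iota=0$ and with the quadratic form of $\boldsymbol\kappa$ in place of $\kappa\|\cdot\|^2$. Sections III-C and III-D then apply, the upper bound on $E_k$ following from $Q+\boldsymbol\kappa\succ0$.

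Under Assumptions 1 and 2, every quadratic problem therefore converges for normalized step-sizes up to $1+3^{-1/\tau}\ge2-(\ln3)/\tau$. For large $\tau$, the cycles of Section IV-B lie inside this range, so no analysis restricted to quadratic costs can detect them.

## V. Conclusions

For smooth, strongly convex costs on connected undirected graphs, LT-ADMM needs no regularity of the graph, no minimum amount of local training, and no step-size that shrinks with $\tau$. Its safe normalized step-size is $4/3$ for one local step, is never smaller, and approaches $2$ with a deficit asymptotic to $(\ln\tau)/\tau$.

Two questions remain open. Our bounds on $c_\tau$ differ by $O(\ln\ln\tau/\tau)$, and we do not determine its exact value for $\tau\ge2$. The non-quadratic cycles also use a penalty much larger than $L$, so the threshold for a prescribed ratio $\rho/L$ may be higher.
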